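# Optimal Factoring for Joint Queries in Polytrees with a Common Domain Size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Li and D'Ambrosio showed that a factoring with the fewest multiplications can be generated in linear time when one node of a binary polytree is queried. We treat joint queries on any number $q$ of nodes, with arbitrary evidence and in-degrees, assuming that all unobserved nodes have the same number $d$ of values. For a polytree with $n$ nodes, an optimal factoring can be generated in $O(n)+2^{O(q)}$ arithmetic steps. For every fixed $\delta>0$, a factoring that exceeds the optimum by at most $d^{\delta q}$ multiplications can be generated in a number of steps linear in $n$ and polynomial in $q$. This yields a fully polynomial approximation scheme. The error bound is close to the best possible: for every fixed $\eta>0$, achieving error $2^{q^{1-\eta}}$ is NP-hard, even when the variables are binary and each node has at most one parent.

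KEYWORDS: ***belief network, polytree, joint query, optimal factoring, approximation scheme, parameterized complexity***

## 1. JOINT QUERIES IN SINGLY CONNECTED BELIEF NETWORKS

A belief network represents a joint distribution as a product of conditional distributions, one for each node of a directed acyclic graph [9]. The network is singly connected, or a polytree, if it has no undirected cycle. To answer a query, one multiplies the relevant distributions two at a time and sums out each unqueried variable as soon as possible. The arrangement of the products is called a factoring. The optimal factoring problem (OFP) asks for a factoring with the fewest numeric multiplications.

Li and D'Ambrosio [7] formulated the OFP for binary variables. Their Theorem 1 solves it in linear time for a query on one node of a polytree. The general problem is NP-hard, as shown by Bloemeke and Valtorta [2] and, for sums of products of arrays, by Lam et al. [6].

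Trees have since been studied mainly as tensor networks. Xu et al. [12] minimize the cost of the largest single product in polynomial time. Minimizing the total cost is NP-hard on stars with large, unequal domains [13]. Stoian et al. [11] find the best order that adds one adjacent tensor at a time, and they leave unrestricted orders open. In these models an index occurs in two tensors, or in one tensor and the output. In a belief network a variable may occur in many distributions and in the query as well.

The closest approximation result is that of Ottavy et al. [8]. In our terms, they treat factors with disjoint sets of variables, all of them queried. They give fully polynomial approximation schemes for arbitrary table sizes, and they prove NP-hardness even for sizes that are powers of one base with unary exponents. Their problem has no shared variables and no summation.

We consider all joint queries in polytrees whose unobserved nodes have a common domain size, and we allow every factoring. Section 2 proves that most products of an optimal factoring can be fixed in advance. Section 3 extends the linear-time theorem of [7] to every fixed number of query nodes. Section 4 removes the bound on the query. If $\mu^*$ is the optimal cost, then for every fixed $\delta>0$ we attain cost at most $\mu^*+(\mu^*)^\delta$ in time polynomial in the number of nodes, although the tables and the answer may be exponentially large. That section also proves a nearly matching hardness result.

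## 2. THE FACTORING PROBLEM ON FORESTS

### 2.1. An Example

Suppose that all five nodes of a binary chain are queried. Multiplying along the chain takes $4+8+16+32=60$ multiplications. The factoring

$$\Big[\big[p(x_1)\,p(x_2\mid x_1)\big]\,p(x_3\mid x_2)\Big]\;\Big[p(x_4\mid x_3)\,p(x_5\mid x_4)\Big]$$

takes $4+8+8+32=52$. A joint query therefore involves dividing the query variables evenly among intermediate results, a choice that does not arise for a single node.

### 2.2. Factorings and Their Costs

An *instance* consists of factors $f$, each with a nonempty set $S_f$ of variables called its *scope*, and a set $Q$ of $q\ge1$ query variables. Every variable has $d\ge2$ values. The *factor graph* joins each factor to the variables in its scope. A factor with one variable is a *vector*; any other factor is *proper*.

**DEFINITION 2.1** *A* forest instance *is one in which*

1. *the factor graph is a forest;*
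2. *every component contains a query variable; and*
3. *every query variable occurs in some factor, and every other variable occurs in at least two.*

**DEFINITION 2.2** *The* boundary *$\partial I$ of a set $I$ of factors consists of the variables that occur in $I$ and also occur in $Q$ or outside $I$. A* factoring *is a rooted binary tree whose leaves are the factors. The set of leaves below a node is a* cluster*, and an internal node is a* product*. A product with child clusters $I,J$ has* support *$\partial I\cup\partial J$,* dimension *$|\partial I\cup\partial J|$, and cost $d^{|\partial I\cup\partial J|}$. The least total cost of a factoring is $\mu^*$.*

For $d=2$ this is the cost function of [7].

In a forest instance, every nonempty set $I$ has a nonempty boundary. With query set $\partial I$, it forms a forest instance of its own, the *subinstance* $I$, with optimal cost $\mu^*(I)$. Subsets of $I$ have the same boundaries in both instances. To *contract* $I$ is to replace it by one factor with scope $\partial I$. The best factoring having $I$ as a cluster costs $\mu^*(I)$ plus the optimum after contraction.

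It is useful to attach an extra leaf with scope $Q$ above the root. A variable then lies in the support of a product exactly when it occurs in at least two of the three directions from that product. Hence no support grows when we shrink scopes, or delete leaves and suppress the nodes that no longer branch.

### 2.3. Mapping Polytree Queries to Forest Instances

Given a query on a polytree with $n$ nodes, repeatedly remove childless nodes that are neither observed nor queried. Substitute the observed values in the remaining distributions. Then discard components of the factor graph that contain no query variable, since they affect only the normalizing constant.

The result is a forest instance with at most $n$ factors and $n$ variables. Indeed, the original factor graph is acyclic, because identifying each variable with its own distribution gives back the polytree. Moreover, each remaining unqueried variable occurs in its own distribution and in that of a child.

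Our algorithms apply to every forest instance of this size and do not read the numeric tables. An arithmetic operation or comparison on costs counts as one step. Costs have $O(n\log d)$ bits, so polynomial bounds on steps give polynomial bounds on bit operations.

### 2.4. Some Results for Forest Instances

Lemmas 1 and 3 restrict a factoring to two sets of leaves and join the restrictions. A similar operation is used for branch decompositions by Fomin and Korhonen [3].

**LEMMA 1** *If $\partial B=\{x\}$, then some optimal factoring has $B$ as a cluster.*

*Proof* Let $T$ be optimal, with the query leaf attached. Choose leaves $b\in B$ and $a\notin B$ whose scopes contain $x$. Let $T_1$ be the restriction of $T$ to $B\cup\{a\}$, with the scope of $a$ reduced to $\{x\}$. This is a factoring of the subinstance $B$, with query leaf $a$. Let $T_2$ be the restriction to $b$ and the leaves outside $B$, with the scope of $b$ reduced to $\{x\}$.

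Substituting $T_1$ for $b$ in $T_2$ gives a factoring with cluster $B$. It has as many products as $T$, so we may compare the two after subtracting $d$ from the cost of every product.

Each new product is a copy of a product $t$ of $T$, and $t$ has at most one copy in each $T_i$. Let $\gamma\in\{0,1\}$ indicate whether $x$ lies in the support of $t$. Of its other support variables, let $\beta$ occur in $B$ and $\alpha$ outside $B$. Then $\alpha+\beta+\gamma\ge1$, and the copies have dimensions at most $\beta+\gamma$ and $\alpha+\gamma$. It suffices that

$$\max(0,d^{\alpha+\gamma}-d)+\max(0,d^{\beta+\gamma}-d)\le d^{\alpha+\beta+\gamma}-d.$$

For $\gamma=1$ this is equivalent to $(d^\alpha-1)(d^\beta-1)\ge0$. For $\gamma=0$ it is an equality if $\alpha\beta=0$, and otherwise follows from $d^\alpha+d^\beta\le d^{\alpha+\beta}$. ■

A *star* consists of a central factor with $z\ge1$ query variables and $m$ other variables, a vector on each of those $m$ variables, and vectors on $s$ distinct query variables. Write $h(z,m,s)$ for its optimal cost. The next lemma adapts the halving idea of Lemmas 1 and 2 in [7].

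**LEMMA 2** *After $O(n)$ steps of preparation, for any $z,m$ with $z+m\le n$, the values $h(z,m,s)$ for $0\le s\le z$ and choices attaining them can be found in $O(z^4\log(m+2))$ steps.*

*Proof* Let $M(k)$ be the least cost of multiplying $k$ vectors on distinct variables without summation. Then $M(1)=0$ and

$$M(k)=d^k+\min_{0<i<k}\{M(i)+M(k-i)\}.$$

For $k\ge2$ we have $d^k\le M(k)\le2d^k$, the upper bound coming from taking one vector at a time. Comparison with an even split shows that the larger part of an optimal split is at most $\lceil k/2\rceil+2$. Thus the powers of $d$ and the values of $M$ can be tabulated in $O(n)$ steps.

The central factor is first multiplied by some set of vectors. Hence $h(z,0,0)=0$, and otherwise

$$h(z,m,s)=d^{z+m}+\min\{M(i+j)+h(z,m-i,s-j)\},$$

where $0\le i\le m$, $0\le j\le s$, and $i+j\ge1$. Taking one vector at a time gives $h(z,m,s)\le(s+2)d^{z+m}$. For $m\ge1$, the choice $(\lceil m/2\rceil,0)$ therefore bounds the minimum by

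$$(z+4)d^{z+\lceil m/2\rceil}\le d^{\lceil m/2\rceil+2z+2}.$$

Consequently an optimal choice has $\max(i,m-i)\le\lceil m/2\rceil+2z+2$.

After $k$ levels of this restricted recursion, the second argument is within $O(z)$ of $m/2^k$. There are thus $O(z^2\log(m+2))$ states, each with $O(z^2)$ choices. ■

Call the variables of a factor $g$ its *legs*. The *branch* at a leg $v$ is the component containing $v$ after $g$ is removed from the factor graph. The leg is *open* if its branch contains a query variable, and *closed* otherwise. Let $z(g)\ge1$ and $m(g)$ count the open and closed legs. Walking from $g$ toward a query variable gives the following observation.

**(O1)** If $g\in I$, then through each open leg of $g$ a path using only factors of $I$ reaches $\partial I$. In particular, $|\partial I|\ge z(g)$.

By Lemma 1, the following contractions preserve optimality.

- **Rule 1.** Contract two vectors on the same variable.
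- **Rule 2.** If $g$ is proper, $z(g)=1$, and each closed leg lies in just one other factor, a vector, contract $g$ with these vectors.

An instance is *reduced* if every variable carries at most one vector and every proper factor has at least two open legs.

An instance to which neither rule applies is reduced. Otherwise, choose a proper $g$ with $z(g)=1$ whose closed branches have the smallest total size. Every factor in those branches has one open leg, so by minimality it is a vector. One of the rules then applies.

In a reduced instance each closed branch likewise consists of one variable and one vector, which we call a *closing vector*. All other vectors are *loose*.

**(O2)** In a reduced instance, if $g\notin J$ and $\partial J\subseteq S_g$, then $J$ consists of vectors on variables of $S_g$.

Indeed, a proper factor of $J$ would have an open branch not containing $g$, and (O1) would give a variable of $\partial J\setminus S_g$. So $J$ consists of vectors, and their variables all lie in $\partial J$.

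The next lemma restricts where products of vectors are useful. Related restrictions for tensor networks appear in [10].

**LEMMA 3** *Let $g$ be a proper factor of a reduced instance. Some optimal factoring has a cluster consisting of $g$, all its closing vectors, and a possibly empty set of loose vectors on its open legs.*

*Proof* Let $Z$ and $Y$ be the sets of open and closed legs of $g$, and put $z=|Z|$. Take an optimal factoring $T$. For a product $t$, let $y(t)$ count its support variables in $Y$, and let $a(t)$ count the others.

Let $t_1,\ldots,t_r$ be the products on the path from $g$ to the root. Write their clusters as $I_j=I_{j-1}\cup J_j$, with $I_0=\{g\}$. By (O1), each $\partial I_j$ has at least $z$ variables outside $Y$, so $a(t_j)\ge z$.

Let $k\ge0$ be largest such that $a(t_j)=z$ for all $j\le k$. The support of $t_j$ contains both $\partial I_{j-1}$ and $\partial I_j$. By induction, $\partial I_j\setminus Y=Z$ and $\partial J_j\subseteq S_g$ for $j\le k$. By (O2), $I_k$ consists of $g$ and vectors on its legs.

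Let $U$ be the set of closing vectors of $g$ outside $I_k$, and put $u=|U|$. If $u=0$ we are done. Otherwise $k<r$, $a(t_{k+1})>z$, and $y(t_{k+1})=u$.

Form $T_1$ by restricting $T$ to $I_k\cup U$. Form $T_2$ by deleting $U$ from $T$ and replacing $I_k$ by a leaf with scope $Z$. Substituting $T_1$ for that leaf produces the required cluster. We show that the cost does not increase.

Products inside $I_k$ are unchanged. For any other product $t$, a copy in $T_2$ has dimension at most $a(t)$. A copy in $T_1$ has dimension at most $y(t)$ if $t$ is off the path, and at most $z+y(t)$ if $t$ is on it. A single copy therefore never costs more than $t$.

Suppose $t$ has two copies. Then $y(t)\ge1$. If $t$ is off the path, we also have $a(t)\ge1$: the factors below $t$ that are not in $U$ have a nonempty boundary, which misses $Y$ and lies in the support of $t$. Thus both copies have smaller dimension than $t$, and together cost no more than $t$, unless $t$ is on the path and $a(t)=z$.

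In that exceptional case the cost rises by at most $d^z$. Every exception is some $t_j$ with $j>k+1$ and $J_j\cap U\ne\emptyset$. The saving at $t_{k+1}$ pays for all of them:

- If $J_{k+1}\cap U=\emptyset$, there are at most $u$ exceptions. The product $t_{k+1}$ has no copy in $T_1$, and the saving is at least $d^{z+1}(d^u-1)\ge ud^z$.
- Otherwise there are at most $u-1$ exceptions, and the saving is at least $d^z(d^{u+1}-d-d^u)\ge(u-1)d^z$. ■

A *link* is a proper factor with exactly two open legs. Two further rules apply to reduced instances and keep them reduced.

- **Rule 3.** Multiply a link optimally by its closing vectors, then by the loose vectors on its open legs one at a time, and contract all these factors.
- **Rule 4.** When Rule 3 is exhausted, contract two links that share an unqueried variable occurring in no other factor.

We call the instance that remains the *kernel*.

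**LEMMA 4** *Rules 1–4 preserve optimality and can be exhausted in $O(n)$ steps. The kernel has at most $3q$ proper factors and at most $6q$ variables other than closed legs.*

*Proof* Consider Rule 3 for a link with $m$ closed legs and $s$ loose vectors. By (O2), the sibling of such a loose vector in any factoring has a boundary variable different from the vector's own. Deleting the vector therefore saves at least $d^2$, and leaves a reduced forest instance. After all $s$ are deleted, Lemma 3 shows that the optimum is $h(2,m,0)$ plus the optimum of the contracted instance. The rule spends exactly $h(2,m,0)+sd^2$, so it is optimal.

For Rule 4, let the scopes be $\{x,y\}$ and $\{y,v\}$. Neither $y$ nor $v$ carries a vector. By (O2), the parent of the second link in any factoring has dimension at least 3. Identify $y$ with $v$ and delete the second link. Since $y$ and $v$ occurred in a common leaf, the merged variable enters a support only where $y$ or $v$ was present before. We obtain a factoring of the contracted instance and save at least $d^3$, which is what the rule spends.

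To apply the rules, root each tree at a query variable and perform Rules 1 and 2 from the leaves inward. One further pass suffices for each of Rules 3 and 4. All stars used have $z\le2$, so Lemma 2 gives $O(n)$ steps in total.

Finally, remove the vectors and closed legs from the factor graph of the kernel. Every vertex of degree at most one is now a query variable. Hence

$$\sum_{\deg v\ge3}(\deg v-2)\le q. \tag{1}$$

At most $2q$ vertices are queried or have degree at least three. They divide the forest into at most $2q$ paths. By Rule 4, the interior of each path has at most one factor and two variables. The bounds follow. ■

## 3. OPTIMAL FACTORING FOR QUERIES OF FIXED SIZE

The kernel $K$ may still have many closing vectors, but Lemma 3 accounts for them. An *assignment* $A$ gives some of the loose vectors to proper factors containing their variables. Contract each proper factor $g$ with its closing vectors and the $s_g$ vectors assigned to it.

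The resulting instance $K_A$ is *plain*, meaning that it is reduced and has no closed legs. It has at most $6q$ variables and at most $N=9q$ factors. Applying Lemma 3 to the proper factors in turn, and contracting each cluster obtained, gives

$$\mu^*(K)=\min_A\Big\{\sum_g h\big(z(g),m(g),s_g\big)+\mu^*(K_A)\Big\}. \tag{2}$$

By (1), at most $q$ factors have $z(g)\ge3$, and each has $z(g)\le q$. Lemma 2 therefore supplies all the star costs in $O(n+q^5\log(n+2))=O(n)+q^{O(1)}$ steps.

**THEOREM 1** *Consider a query on $q$ nodes, with any evidence, in an $n$-node polytree whose unobserved nodes have a common domain size. An optimal factoring can be generated in $O(n)+2^{O(q)}$ steps.*

*Proof* Construct the kernel and the star costs. An assignment is specified by a subset of the $O(q)$ edges between proper factors and their open legs, so there are $2^{O(q)}$ assignments. Solve each $K_A$ by dynamic programming over subsets, as in [7], which examines at most $3^{9q}$ splits. Choose an assignment attaining (2), and expand all contractions. ■

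The case $q=1$, $d=2$ is Theorem 1 of [7].

## 4. FACTORING FOR QUERIES OF ARBITRARY SIZE

For large $q$ we optimize only the expensive products. Their number is not bounded by a constant, but we show that all but a bounded number of them can be arranged in sequences whose best order is found by sorting.

### 4.1. An Approximation Algorithm

#### 4.1.1. BOUNDS FOR PLAIN INSTANCES

By (O1), every subinstance of a plain instance is plain. In a plain instance, every unqueried variable lies in at least two proper factors. Call a vector *attached* if its variable also lies in a proper factor.

**(O3)** In a plain instance with no attached vectors, the boundary of a connected set $J$ is no larger than the query set.

Indeed, each variable of $\partial J$ is queried or lies in a proper factor outside $J$. In the latter case, another leg of that factor leads to a query variable. The query variables so obtained are distinct, because $J$ is connected and the graph is a forest.

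**LEMMA 5** *For every nonempty set $I$ in a plain instance, one can find in polynomial time a factoring of $I$ with all dimensions at most $|\partial I|+1$.*

*Proof* Work in the subinstance $I$. Multiply each attached vector into a proper factor containing its variable. By (O1), these dimensions are at most $|\partial I|$.

Next build each component by adding one adjacent factor at a time. Each such product sums out at most one variable, so (O3) bounds its dimension by $|\partial I|+1$. Finally multiply the components together; these supports lie in $\partial I$. ■

Consider a plain instance with $b$ query variables, and set its attached vectors aside. Partition the other factors into *cells*, placing two factors in the same cell when they are connected through unqueried variables. The *size* of a cell is its number of query variables. A cell is either a single vector or, together with its variables, a tree whose leaves are exactly its query variables.

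Let $C$ be a cell of size $c$, and let $g\in C$ be proper, with unqueried legs $v_1,\ldots,v_p$. Let $B_i$ be the set of factors of $C$ in the branch at $v_i$, and let $c_i\ge1$ count their query variables. Number the legs so that $c_1\ge\cdots\ge c_p$. For $p\ge1$, put

$$e_i=z(g)+\sum_{j\ge i}(c_j-1),\qquad
\lambda=\min\{d^{b+1},\,d^b+d^{c+1}\},\qquad
\Lambda=\lambda+\sum_{i=2}^p d^{e_i+1}. \tag{3}$$

Thus $e_1=c$. Suppose there are no vectors on the unqueried variables of $C$. If $g$ is multiplied successively by $B_p,\ldots,B_1$, then the product with $B_i$ has dimension $e_i+1$.

**LEMMA 6** *Suppose $C$ has at least two factors. In every factoring of the instance:*

1. *the root and the lowest product $\sigma$ containing $C$ together cost at least $\lambda$, counting the product once if they coincide;*
2. *some set of at most $p+1$ products on the path from $g$ to the root costs at least $\Lambda$.*

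*Proof* The children of $\sigma$ divide $C$, so they share an unqueried variable. If $\sigma$ is the root, its dimension is at least $b+1$. Otherwise it has dimension at least $c+1$, and the root has dimension at least $b$. This proves the first claim.

Let $\sigma_i$ be the lowest product containing $g$ and $B_i$. By the same argument, its support contains an unqueried variable of the branch at $v_i$.

For a product $t$ on the path, let $E(t)$ be the set of indices $i$ for which $B_i$ lies entirely below $t$. Let $u(t)$ count the indices with $\sigma_i=t$. The support of $t$ contains the queried legs of $g$, the query variables of $B_i$ for $i\in E(t)$, and the $u(t)$ unqueried variables just found. By (O1), it also contains a variable from the branch at each $v_i$ with $i\notin E(t)$. Its dimension is therefore at least

$$z(g)+\sum_{i\in E(t)}(c_i-1)+u(t). \tag{4}$$

Share the cost of each $\sigma_i$ equally among its indices, and list all indices by the position of $\sigma_i$, starting nearest the root. For the $k$th index listed, $E(\sigma_i)$ has at least $p-k+1$ members. The first two terms of (4) then total at least $e_k$. Since $d^u\ge ud$ for $u\ge1$, this index receives at least $d^{e_k+1}$.

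If the root is some $\sigma_i$, its dimension is at least $b+u(\sigma_i)$, and the first index receives at least $d^{b+1}$. Otherwise the root contributes a further $d^b$. In both cases the total is at least $\Lambda$. ■

#### 4.1.2. OUTLINES OF FACTORINGS

Fix an integer $L\le q$ with $2^{L/2}\ge2N$. Then

$$Nd\le d^{L/2}. \tag{5}$$

A proper factor $g$ is *large* if $z(g)>6L$, and *small* otherwise. A set $I$ is *light* if $|\partial I|\le6L$.

A *fan* is a set $F$ of proper factors that forms one cell in its own subinstance, with a chosen center $g$ for which every $c_i\le L$. Its *value* is $\sum_{i=1}^p d^{e_i+1}$, computed in that subinstance. A single proper factor is a fan of value zero.

An *outline* is a partition of the factors into light sets and fans, together with a binary tree on the parts. Its *value* is the cost of the products of that tree plus the values of the fans.

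To complete an outline to a factoring, apply Lemma 5 to the light parts and to the sets $B_i$ of each fan. Then multiply each center by $B_p,\ldots,B_1$. If there are at most $N$ factors,

$$\text{cost of the completed factoring}\le\text{value of the outline}+Nd^{6L+1}. \tag{6}$$

**LEMMA 7** *Consider a plain instance with $q$ query variables, at most $6q$ variables, and at most $N$ factors, in which no vector shares its variable with a small factor. Put $P=\lceil q/L\rceil$ and $H=(2P+1)3^{14P}$. There is an outline of value at most $\mu^*$ with at most $H$ parts, in which every fan of more than one factor has at most $H$ boundary variables outside $Q$.*

*Proof* Start with all factors in one part. Light parts and single factors are *finished*. In each round we replace an unfinished part $I$ by a tree on a partition of $I$, and we may declare one new part a finished fan. We ensure that the costs of the new products, the value of that fan, and the optimal costs of the new unfinished parts total at most $\mu^*(I)$. The final outline then has value at most $\mu^*$.

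Work in the subinstance $I$, which has $b=|\partial I|>6L$ query variables. Let $C$ be a largest cell, let $c$ be its size, and put $w=b-c$. Let $R$ be the union of the other cells.

The cells and query variables form a forest under incidence. Root each of its trees at a cell, with $C$ as one root. Say that a cell *owns* its child variables. Each cell owns at least one query variable and contains at most one other. A union of cells owning $r$ variables thus contains at most $2r$ query variables. In particular, $R$ contains at most $2w$.

In Cases 1 and 2, each attached vector is placed with a proper factor containing its variable.

*Case 1: $w\ge L$.* List the cells with descendants before ancestors and $C$ last. Let $G$ be the shortest initial segment owning at least $L$ variables. It does not include $C$.

The remaining cells contain only query variables that they own, hence at most $b-L$. The last cell of $G$ is no larger than $C$ and shares at most one variable with it, so its size is at most $(b+1)/2$. Therefore

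$$|\partial G|\le2(L-1)+(b+1)/2\le b-L.$$

Factor both sides by Lemma 5 and multiply them. This gives

$$\mu^*(I)\le d^b+Nd^{b-L+1}. \tag{7}$$

*Case 2: $w<L$, and $C$ splits into sets $C',C''$ that share only one unqueried variable and each contain more than $L$ query variables.* Let $C'$ contain at most $c/2$ of them. Then

$$|\partial C''|\le b-L,\qquad |\partial(C'\cup R)|\le c/2+1+2w\le b-L.$$

The same bound holds for $C'$ and for $R$. We may multiply $C'\cup R$ by $C''$, or multiply $C'$ by $C''$ and then by $R$. If $R$ is empty, the first choice attains $\lambda$. Lemma 5 gives

$$\mu^*(I)\le\lambda+Nd^{b-L+1}. \tag{8}$$

*The round in Cases 1 and 2.* Take an optimal factoring of $I$. Its root accounts for the first term of (7). By Lemma 6, its root and $\sigma$ account for the first term of (8). By (5), every other product has dimension at most $b-L/2$.

Keep the root. In Case 2, also keep $\sigma$ if it is a child of the root and its cluster has boundary size $b'>b-L/2$. The clusters immediately below the kept products become the new parts. There are at most three, and each is a single factor or has boundary size at most $b-L/2$.

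The root costs less than $d^{b+2}$. If $\sigma$ is kept as a child of the root, then $b'\ge c$, and (8) bounds its cost by $d^{c+1}+d^{b-L/2}<d^{b'+2}$. Each kept product therefore sums out at most one variable. So each new part has at most two boundary variables outside $\partial I$.

*Case 3: neither preceding case holds.* Here $c>5L$. The tree of $C$ has a nonleaf vertex whose removal leaves at most $c/2$ query variables in each component. If this vertex were a variable, the components could be divided into two groups with at least $c/3>L$ query variables each, giving Case 2. It is therefore a factor $g$. Every $c_i$ is at most $L$, since otherwise splitting at $v_i$ would give Case 2.

Every other proper factor of $I$ lies in some $B_i$ or in $R$. It has at most $2L$ legs, so it is small and shares no variable with a vector. Consequently the set $V$ of attached vectors of $I$ lies on queried legs of $g$. Since $|V|\le z(g)\le q$, we can divide $V$ into possibly empty sets $V_1,\ldots,V_P$ of at most $L$ vectors each.

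*Case 3a: $V=\emptyset$ or $p\ge P$.* If $p=0$, use the two finished parts $\{g\}$ and $R$. Their product costs $d^b\le\mu^*(I)$.

Otherwise put $r=\min(p,P)$, and declare $\{g\}\cup B_{r+1}\cup\cdots\cup B_p$ a finished fan. Multiply it successively by

$$B_r\cup V_r,\ \ldots,\ B_1\cup V_1.$$

The vectors add no variables to these supports. Either include $R$ in the last part or multiply by it afterward, whichever attains $\lambda$. Every part other than the fan has boundary size at most $(L+1)+L+2(L-1)<4L$, and is thus finished. The total value is $\Lambda$, which is at most $\mu^*(I)$ by Lemma 6.

*Case 3b: $V\ne\emptyset$ and $p<P$.* Now $g$ is large; write $z=z(g)$. If $p=0$, put $\Lambda=d^b$, which is accounted for by the root. We can multiply $g$ by each nonempty $V_j$ and then proceed as in Case 3a. With Lemma 5 and (5), this gives

$$\mu^*(I)\le\Lambda+Pd^z+Nd^{4L+1}<\Lambda+(P+1)d^z.$$

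In an optimal factoring, at most $p+1$ products on the path from $g$ to the root account for $\Lambda$. By (O1), every other product on that path costs at least $d^z$. The path therefore has at most $p+1+P\le2P$ products. Keep them. The new parts are $\{g\}$ and at most $2P$ subsets of $I\setminus\{g\}$.

Only Case 1 can occur within these subsets. Indeed, a cell of any subset of $I\setminus\{g\}$ is a vector, a connected subset of some $B_i$, or a connected subset of a cell of $R$. Applying (O3) within that $B_i$ or that cell bounds its size by $2L$.

*Counting the parts.* A chain of nested parts starts with boundary size $q$, so it undergoes at most $2P$ rounds of Cases 1 and 2. It then undergoes at most one round of Case 3. Since there are at most $6q$ variables, at most $12P$ rounds of Case 1 follow. A round of Case 3 creates at most $2P+1$ parts, so there are at most $H$ parts in all.

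Fans of more than one factor arise only in Case 3a. Each has at most $4P+P\le H$ boundary variables outside $Q$. ■

#### 4.1.3. THE ALGORITHM

**THEOREM 2** *Fix $0<\delta\le1$. Consider a query on $q$ nodes, with any evidence, in an $n$-node polytree whose unobserved nodes all have $d$ values. A factoring of cost at most*

$$\mu^*+d^{\delta q}$$

*can be generated in $O(n+q^{\kappa})$ steps, where $\kappa=2^{O(1/\delta)}$ does not depend on $d$.*

*Proof* Put $L=\lfloor\delta q/7\rfloor$. If $2^{L/2}<2N$, then $q$ is bounded in terms of $\delta$, and we use Theorem 1. Otherwise $P=O(1/\delta)$ and $H=2^{O(1/\delta)}$. Proceed as follows.

1. Construct the kernel. Delete every loose vector that shares its variable with a small factor, and call the result $K'$. Deletion does not increase the optimum. Equation (2) holds for $K'$, and every $K'_A$ satisfies the hypotheses of Lemma 7.
2. Enumerate the binary trees with at most $H$ leaves. Mark each leaf either as light or with a specified fan, the fans being disjoint and of the kind allowed in Lemma 7.
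3. Label each remaining proper factor with a light leaf. Label each loose vector with a light leaf or with a large factor containing its variable. The latter labels specify an assignment $A$. Among labelings that give an outline of $K'_A$, minimize its value plus $\sum_g h(z(g),m(g),s_g)$.
4. Complete the best outline found. Multiply each deleted vector into a small factor containing its variable, just after that factor's closing vectors. Expand all contractions.

We first bound the work in step 2. A fan of more than one factor is determined by its center and the set $X$ of its boundary variables outside $Q$. It consists of the proper factors reachable from the center through variables outside $Q\cup X$. Since $|X|\le H$, there are $q^{O(H)}$ candidates.

A fan has at most one large factor, so we discard candidates with more. The boundary of a remaining candidate does not depend on $A$. Indeed, an unqueried variable carrying a loose vector lies in two large factors, and thus also lies outside the candidate. We can therefore test each candidate and compute its value in advance. Step 2 has $q^{O(H^2)}$ outcomes.

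For step 3, keep the following counters:

- the number of factors and the boundary size of each part;
- the dimension of each product of the chosen tree;
- the number of vectors assigned to each large factor.

By (1), there are at most $P$ large factors. Hence there are $O(H)$ counters, each at most $N$. They determine whether the labeling gives an outline, and they determine the objective.

Each counter is a sum of contributions from vertices of the factor graph, with closed branches omitted. A factor's contribution depends only on its label or its prescribed fan. A variable's contribution depends only on whether it is queried and on the set of parts containing its neighbors.

Root this forest and process it from the leaves, adding children one at a time. For each subtree, store the attainable tuples of counters with one witness each. Index them by the label of the subtree's root if that root is a factor, and by the set of parts met among its children if it is a variable. A variable's contribution is added once its parent's label is known, or at the end if it is a root. Combining the components lists all attainable tuples in $q^{O(H)}$ steps. This proves the time bound.

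By (2) and Lemma 7, the best objective found is at most $\mu^*(K')$. By (6), completion adds at most $Nd^{6L+1}$. Restoring the deleted vectors adds at most $Nd^{6L}$ and changes no other support. The kernel contractions preserve optimality, so by (5) the total error is at most

$$2Nd^{6L+1}\le d^{7L}\le d^{\delta q}.\qquad ■$$

**COROLLARY 1** *For the queries of Theorem 2, cost at most $\mu^*+(\mu^*)^\delta$ is attainable in polynomial time for every fixed $\delta>0$. For $0<\varepsilon<1$, cost at most $(1+\varepsilon)\mu^*$ is attainable in $O(n)+(q/\varepsilon)^{O(1)}$ steps.*

*Proof* An instance with one factor needs no product. Otherwise the root gives $\mu^*\ge d^q$, which proves the first claim.

For the second, we separate small and large instances as in [8]. If $2^{-q/2}\le\varepsilon$, use Theorem 2 with $\delta=1/2$. Otherwise $q<2\log_2(1/\varepsilon)$, and Theorem 1 takes $O(n)+\varepsilon^{-O(1)}$ steps. ■

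### 4.2. Limits on the Error

Unary bin packing asks whether items of positive integer sizes, written in unary, fit into $k$ bins of capacity $D$. It is NP-hard [4], and it is W[1]-hard with parameter $k$ [5]. We encode items as connected pieces of a graph, as is standard for balanced partitioning [1]. Exact hardness for disjoint factors is due to [8]. The following result concerns belief networks that are trees, and gives an explicit gap.

**THEOREM 3** *Consider rooted trees with binary variables and no evidence, with all $q$ nodes queried.*

1. *For every fixed $0<\eta<1$, finding a factoring of cost at most $\mu^*+2^{q^{1-\eta}}$ is NP-hard.*
2. *Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm, given $\delta$, finds a factoring of cost at most $\mu^*+2^{\delta q}$ in time $f(\delta)q^{O(1)}$ with $f$ computable.*

*Proof* We may assume that each item has size at most $D$ and that the total is at most $kD$. Add unit items until the total is $kD$. Add items of size $D$, each with a new bin, until $k=2^\ell$. Finally multiply the sizes and the capacity by a common even integer so that $D\ge100k$. These changes preserve the answer and at most double $k$.

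For each item of size $a$, attach a directed chain of $a$ nodes to a common root. Then $q=kD+1$. There is one factor for each arc, and one vector for the root. Deleting this vector does not increase the cost, and it can be restored at cost 4. Without it, a product whose cluster has $t$ arcs in $j$ connected pieces costs $2^{t+j}$. Define

$$\Theta_{-1}=0,\qquad \Theta_j=2^{2^jD+1}+2\Theta_{j-1}.$$

Suppose a packing exists. Combine its bins in a balanced binary tree. Every union of bins is connected, so these products and the top product of each bin cost $\Theta_\ell$.

Within a bin, list the arcs chain by chain, each chain from the root outward, and halve the list. Each half has at most two connected pieces, hence at most $D/2+2$ variables. Factoring the halves arbitrarily gives

$$\mu^*\le\Theta_\ell+kD\,2^{D/2+2}+4<\Theta_\ell+2^{D-2}. \tag{9}$$

Conversely, we claim that for $0\le j\le\ell$, every factoring of $2^jD$ arcs costs at least $\Theta_j$. Moreover, if it costs less than $\Theta_j+2^{D-1}$, the arcs split into $2^j$ connected sets of $D$ arcs.

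For $j=0$, both assertions follow from the cost of the top product. For $j\ge1$, put $t=2^{j-1}D$. The top product costs at least $2^{2t+1}$. If both children have $t$ arcs, induction applies. Otherwise the children cost at least

$$\min\{2^{t+2}+2^t,\ 2^{t+3}\}=5\cdot2^t,$$

whereas

$$2\Theta_{j-1}=4\cdot2^t+4\Theta_{j-2}\le4\cdot2^t+4k\,2^{t/2}\le4\cdot2^t+2^{t-1}.$$

The total is then at least $\Theta_j+2^{D-1}$. This proves the claim.

No chain has more than $D$ arcs, so every connected set of $D$ arcs meets the root. If such a set contains the last arc of a chain, it contains the whole chain. A partition into $k$ such sets is therefore a packing. Thus, if no packing exists,

$$\mu^*\ge\Theta_\ell+2^{D-1}. \tag{10}$$

By (9) and (10), a factoring with error at most $2^{D-2}$ decides the packing problem. For the first assertion, scale further so that $D\ge(2k)^{1/\eta}$. This is a polynomial enlargement for fixed $\eta$, and it gives $q^{1-\eta}\le q/(2k)\le D-2$. For the second, take $\delta=1/(2k)$. ■

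### 4.3. Discussion

Theorem 3 accounts for two features of the algorithms. Unless $\mathrm{P}=\mathrm{NP}$, the dependence on $q$ in Theorem 1 cannot be made polynomial. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the exponent in Theorem 2 must depend on $\delta$. Our exponent is large, and Theorem 2 is not proposed as a practical procedure.

The proofs need the common domain size. Lemma 1 subtracts the same minimum cost from every product, and Lemma 3 uses the fact that a smaller dimension means at most half the cost. We make no claim for unequal domain sizes, or for computations that share intermediate results among several queries.

## 5. CONCLUSIONS

For polytrees with a common domain size, optimal factoring takes linearly many arithmetic steps for every fixed number of query nodes. For unrestricted queries, polynomial time suffices to come within any fixed positive power of the optimal cost as an additive error. With binary variables the remaining gap is narrow: error $2^{\delta q}$ is attainable for every fixed $\delta>0$, while error $2^{q^{1-\eta}}$ is NP-hard for every fixed $\eta>0$. We leave open whether a comparable approximation is possible for unequal domain sizes.
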